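# A three-run characterisation of strong unlinkability for stateless two-party protocols with observable sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unlinkability of stateless two-party protocols in the symbolic framework of Hirschi, Baelde and Delaune, against an attacker who sees which session performs each action and when a run ends. In that framework a session contains one run of the protocol. We ask how many runs per session an unlinkable protocol can afford. The answer is one, two, or arbitrarily many, and each case occurs. Three runs are unlinkable in the sense of trace equivalence exactly when a single run is *strongly* unlinkable, that is, unlinkable in the sense of bisimilarity. For finitely presented primitives and roles without private function symbols, two runs already give this characterisation. In that case we also settle sequential composition with independent keys: a composition is unlinkable if and only if all its components are unlinkable and at most one fails to be strongly unlinkable. Finally, frame opacity and a syntactic check together imply strong unlinkability.

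## 1. Introduction

A protocol is unlinkable when an attacker cannot tell that two sessions belong to the same user. In the symbolic model one compares a system $\mathcal M$, where each identity has arbitrarily many sessions, with a system $\mathcal S$, where each identity has one session per role. Arapinis et al. [3] require these systems to be bisimilar. Hirschi, Baelde and Delaune [8] suspect that bisimilarity may produce spurious attacks, and require trace equivalence instead. They derive it from two conditions, frame opacity and well-authentication.

The choice matters. The e-passport protocol BAC satisfies the definition of [8] and violates that of [3], as Filimonov et al. showed [7]. Horne and Mauw [9] ask whether attacks that only bisimilarity detects are exploitable, and answer positively for BAC.

We start from a different question. Both definitions identify a session with one execution of a role. However, a device that stays within range, or keeps a temporary address, may execute its role several times in what is visibly one encounter. Write $\Pi^r$ for the protocol whose sessions run $\Pi$ $r$ times in a row, with fresh nonces each time. *For which $r$ is $\Pi^r$ unlinkable?*

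**Our contribution.** All our results concern stateless two-party protocols with finite deterministic roles. Sessions may be concurrent or sequential. The attacker sees which session acts and when each run ends.

1. For arbitrary primitives, $\Pi^3$ is unlinkable if and only if every $\Pi^r$ is, if and only if $\Pi$ is strongly unlinkable (Theorem 1). Every failure of bisimilarity therefore yields a trace attack on three runs.
2. The constant is optimal: there is a protocol, using private constructors, with $\Pi^2$ unlinkable and $\Pi^3$ linkable (Theorem 2).
3. Suppose that the primitives are finitely presented and the roles use only public symbols. Then two runs suffice. Moreover, a sequential composition with independent keys is unlinkable if and only if every component is unlinkable and at most one is not strongly unlinkable (Theorem 3).
4. Frame opacity and a syntactic condition on conditionals imply strong unlinkability (Theorem 4).

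**Why three runs.** Consider the Feldhofer protocol, which is shown unlinkable in [8]:

$$
\begin{array}{rll}
1. & I\to R: & n_I\\
2. & R\to I: & \{n_I,n_R\}_k\\
3. & I\to R: & \{n_R,n_I\}_k
\end{array}
$$

The third message tells the attacker that the two sessions share $k$. This is tolerated, because in $\mathcal S$ each session may have one partner. With two runs, the attacker relays one initiator session to two different responder sessions. If the third message appears both times, the responders are linked.

In general a leak need not point to a particular pair: it may be an arbitrary function of the identities of many sessions. We handle this by playing an experiment twice with the same group of sessions, except that one session $x_0$ is replaced by another, $x_1$. Different results show that $x_0$ or $x_1$ has its partner in the group. Three disjoint groups then call for three partners, and only two exist.

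**Some related work.** Bisimilarity attacks are known for BAC [7] and PACE [9]. They exploit the fact that $\mathcal S$ must commit early to an identity, and Appendix A.2 generalises that idea. Observable sessions are advocated in [9]. Positive results for bisimilarity have been obtained for individual protocols by constructing bisimulations [10, 11].

Trace equivalence and bisimilarity coincide on determinate processes [6]. This does not apply here, since the hidden choice of identities makes $\mathcal M$ and $\mathcal S$ non-determinate in general. Brusò et al. [5] identify conditions under which several definitions of unlinkability agree in an abstract framework, and Baelde et al. [4] extend the trace-based method to stateful protocols. Arapinis et al. [2] give sufficient conditions for composing protocols that may share secrets. We know of no earlier characterisation of strong unlinkability by repetition, and of no necessary and sufficient condition for sequential composition.

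**Outline.** Sections 2 and 3 give the model. Section 4 states the main theorem, whose proof is in the appendix. Section 5 proves optimality and Section 6 treats composition. Section 7 applies the results to protocols studied in [8], and Section 8 discusses limitations.

## 2. Modelling protocols

### 2.1. Term algebra

We use the term algebra of [8]. Function symbols are constructors or destructors, and are public or private. There are infinitely many public constants, including $\mathsf{ok}$. *Messages* are constructor terms over names, taken modulo an equational theory $\mathsf E$.

A computation relation evaluates each ground term to at most one message, and commutes with bijective renaming of names. We take it to be call-by-value: a term is evaluated by evaluating its arguments and applying its head symbol to the results. The relations defined by ordered rewrite rules in [8] are of this kind.

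A *frame* maps finitely many handles to messages. A *recipe* is a term built from handles and public symbols. Two frames with the same domain are *statically equivalent*, written $\phi\sim\psi$, if the same recipes evaluate in both and the same pairs of recipes have equal values in both.

### 2.2. Protocols, sessions and runs

Let $\mathsf{end}$ be the output of $\mathsf{ok}$ on a channel used for nothing else. A *role* is a process without free variables given by

$$
T ::= \mathsf{end}.0 \;\mid\; \mathsf{in}(c,x).T \;\mid\; \mathsf{out}(c,u).T \;\mid\; \mathsf{let}\ \bar x=\bar t\ \mathsf{in}\ T\ \mathsf{else}\ T,
$$

where $u$ is a constructor term. A conditional takes its first branch when all terms of $\bar t$ evaluate. The roles of [8], with $\mathsf{end}$ appended to each branch, have this form.

A *protocol* $\Pi$ consists of:

- an initiator role $\mathcal I$ and a responder role $\mathcal R$;
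- a division of their names into identity parameters $\bar k$ and session parameters $\bar n_I$, $\bar n_R$;
- for each role, an operator $\dagger_I$ or $\dagger_R$, which is either replication (concurrent sessions) or repetition (sequential sessions).

A role without identity parameters is taken to be concurrent. As in [8], we set

$$
\begin{aligned}
\mathcal M_\Pi &= \;!\,\mathsf{new}\,\bar k.\,(\dagger_I\,\mathsf{new}\,\bar n_I.\mathcal I \mid \dagger_R\,\mathsf{new}\,\bar n_R.\mathcal R),\\
\mathcal S_\Pi &= \;!\,\mathsf{new}\,\bar k.\,(\mathsf{new}\,\bar n_I.\mathcal I \mid \mathsf{new}\,\bar n_R.\mathcal R).
\end{aligned}
$$

All communication goes through the attacker. An output adds a handle to the frame, and an input receives the value of a recipe. All other steps are silent.

Let $\Pi_1,\dots,\Pi_r$ have the same operators $\dagger_I,\dagger_R$. Their *composition* $\Pi_1;\dots;\Pi_r$ is obtained by renaming session parameters apart and replacing each $0$ in a role of $\Pi_i$ by the corresponding role of $\Pi_{i+1}$. Identity parameters may be shared between components. The systems $\mathcal M$ and $\mathcal S$ are defined as above, and $\Pi^r$ is the composition of $r$ copies of $\Pi$.

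A *session* is an instance of a composed role. It consists of $r$ *runs*, each terminated by $\mathsf{end}$, and it is *closed* after the last one. A run is followed by the next one whichever branches it took.

## 3. Modelling security properties

### 3.1. Two notions of unlinkability

At its first visible action, a session takes an unused *address*. The address shows its role and is unrelated to its identity. Visible labels have the form $s{:}\,\mathsf{in}(c,R)$ or $s{:}\,\mathsf{out}(c,w)$, where $s$ is the address. We identify a session with its address.

Two configurations are *trace equivalent* if every sequence of visible labels of either can be performed by the other with a statically equivalent frame. A *simulation* relates configurations with statically equivalent frames, and matches each step of the first, up to silent steps, so that the results are again related. A *bisimulation* is a simulation whose inverse is also a simulation.

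**Definition 1.** A protocol or composition is *unlinkable* if $\mathcal M$ and $\mathcal S$ are trace equivalent, and *linkable* otherwise. It is *strongly unlinkable* if they are bisimilar.

### 3.2. Discussion

Addresses and $\mathsf{end}$ are not observable in [8]. Erasing addresses and making $\mathsf{end}$ silent preserves both equivalences, so our positive results also hold in that semantics.

Conversely, the proof of [8, Theorem 1] establishes the following statement. Under frame opacity and well-authentication, every execution of $\mathcal M_\Pi$ is matched by an execution of $\mathcal S_\Pi$ with a statically equivalent frame. The two have the same inputs, outputs and outcomes of conditionals, up to an injective role-preserving renaming of the agents that perform them.

Such a renaming preserves which actions belong to the same session and when each session ends. Hence **the two conditions of [8] imply unlinkability in the sense of Definition 1.**

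## 4. Our approach

We first separate what the attacker does from the hidden assignment of identities.

### 4.1. Experiments and views

An *experiment* $e$ is a finite sequence of visible labels in which output handles are distinct, recipes use only earlier handles, and no session acts after it is closed.

Let $P$ be a partition of the sessions of $e$. A partition of a larger set is restricted implicitly. Give each block fresh identity parameters and each session fresh session parameters, and execute $e$, ignoring $\dagger_I$ and $\dagger_R$.

After resolving its conditionals, a session that is not closed offers exactly one *kind* of action, meaning a direction and a channel. So either some action of $e$ is impossible, or the execution produces a frame that is unique up to renaming of names. The *view* $V(e,P)$ is "stuck" in the first case, and the $\sim$-class of the frame in the second. A view that is not stuck determines the views of all prefixes of $e$.

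A partition is *schedulable* for $e$ if, whenever a session of a sequential role starts, all earlier sessions of that role in its block are closed. It is a *matching* if each block has at most one session of each role. The two sessions of a two-element block of a matching are *partners*. Matchings are always schedulable. We write $\bot$ for the partition into singletons and $\top$ for the partition with one block.

The *history* of an execution is the pair $(e,P)$ formed by its visible labels and the partition of its sessions by identity.

**Lemma 1.** Consider a configuration reached from $\mathcal M$ with history $(e,P)$. Its frame lies in $V(e,P)$. It can proceed to history $(e\alpha,P')$ if and only if $P'$ extends $P$, $P'$ is schedulable for $e\alpha$, and $V(e\alpha,P')$ is not stuck. The same holds for $\mathcal S$ with "a matching" in place of "schedulable".

*Proof.* Silent steps create sessions and names, or resolve conditionals whose outcome is already determined. None of them disables a visible action. A session that has been created but has not acted can serve as a new one.

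A fresh identity is always available. In $\mathcal M$, an existing identity can start a session exactly when the role is concurrent or its earlier sessions of that role are closed. In $\mathcal S$, it can do so exactly when it has not yet used that role. ∎

Thus unlinkability is equivalent to the following statement.

> **(U)** If $P$ is schedulable for $e$ and $V(e,P)$ is not stuck, then $V(e,Q)=V(e,P)$ for some matching $Q$.

Roles are finite, so any run can be *completed* by accepting its outputs and answering its inputs with $\mathsf{ok}$. A run played in this way from start to finish, without interruption, is *idle*.

Take a set of runs of one component $\Pi_i$, at most one per session, and let $f$ be the subsequence of $e$ formed by all their actions. We call $f$ a *part* of $e$ if its recipes use only handles output in $f$. A part is an experiment for $\Pi_i$. Every idle run is a part.

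**Lemma 2.**

(a) If $V(e,P)=V(e,Q)$ is not stuck, then $V(f,P)=V(f,Q)$ for every part $f$ of $e$.

(b) If $e$ is an interleaving of parts that are not stuck under $P$, then $e$ is not stuck under $P$.

(c) Every component of an unlinkable composition is unlinkable.

*Proof.* A run depends only on its parameters and inputs, so the runs of a part behave in $e$ as they do in $f$ alone. Restricting two frames to the same handles preserves $\sim$. This proves (a) and (b).

For (c), let $(f,P)$ satisfy the hypothesis of (U) for $\Pi_i$. Insert idle runs of the earlier components just before each session starts, and of the later components just after its $\mathsf{end}$. The partition $P$ remains schedulable, and the result is not stuck by (b). Apply (U) to the composition, and then (a). ∎

### 4.2. Blindness

**Definition 2.** A protocol is *blind* if $V(e,P)=V(e,\bot)$ for every experiment $e$ and every partition $P$ that is schedulable for $e$.

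Unlike (U), this condition involves no search for a matching. The next lemma lets us replace stuck experiments by executable ones.

**Lemma 3.**

(a) Suppose $V(e,P_0)\ne V(e,P_1)$. There are a prefix $d\alpha$ of $e$ and actions $\alpha_0,\alpha_1$ of the same session as $\alpha$ such that $e_i=d\alpha_i$ is not stuck under $P_i$, and no partition $P$ satisfies $V(e_i,P)=V(e_i,P_i)$ for both $i=0,1$.

(b) In Definition 2 it suffices to consider pairs $(e,P)$ that are not stuck.

*Proof.* (a) Let $d\alpha$ be the shortest prefix whose two views differ. The views of $d$ are equal and not stuck. If $d\alpha$ is stuck under neither partition, take $\alpha_0=\alpha_1=\alpha$.

Otherwise, say that it is stuck under $P_0$ only. Take $\alpha_1=\alpha$, and let $\alpha_0$ be an action that the session can perform after $d$ under $P_0$. If $\alpha_0$ had the same kind as $\alpha$, then $\alpha$ would be possible under $P_0$, since its recipe, if any, evaluates by static equivalence. So the kinds differ, and no partition allows both $d\alpha_0$ and $d\alpha_1$.

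(b) Assume the condition for pairs that are not stuck, and suppose $V(e,P)\neq V(e,\bot)$ with $P$ schedulable. Apply (a) with $P_0=P$ and $P_1=\bot$. The partition $P$ is schedulable for $e_0$, so $V(e_0,\bot)=V(e_0,P)$. Then $\bot$ satisfies both equalities in (a), a contradiction. ∎

### 4.3. Main result

**Theorem 1.** For every protocol $\Pi$ of Section 2, with the observations of Section 3, the following are equivalent.

1. $\Pi^r$ is unlinkable for some $r\ge3$.
2. $\Pi^r$ is unlinkable for every $r\geq 1$.
3. $\Pi$ is strongly unlinkable.
4. $\mathcal S_\Pi$ simulates $\mathcal M_\Pi$.
5. $\Pi$ is blind.

The proof is in the appendix. Together with Lemma 2(c), the theorem shows that the set of $r$ for which $\Pi^r$ is unlinkable is $\emptyset$, $\{1\}$, $\{1,2\}$, or the set of all positive integers.

**Corollary 1.** If no identity parameter occurs in both roles, then unlinkability and strong unlinkability coincide.

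*Proof.* Partners then have no name in common, so $V(e,Q)=V(e,\bot)$ for every matching $Q$. By (U) and Lemma 3(b), an unlinkable protocol is blind. The converse is immediate. ∎

## 5. Two runs are not enough

We construct a protocol in which four sessions jointly leak one bit. Take an empty equational theory, public constants $0$ and $1$, a public constructor $\mathsf{tup}$ of arity 4, and private constructors $\mathsf{sh}_I,\mathsf{sh}_R$ of arity 3. Terms headed by these private symbols are called *shares*.

The only destructor is a public symbol $\mathsf{par}$. With $L=\mathsf{tup}(z_1,z_2,z_3,z_4)$, it applies exactly to the instances of

$$
\mathsf{par}\big(\mathsf{sh}_I(L,z_1,y_1),\ \mathsf{sh}_I(L,z_2,y_2),\ \mathsf{sh}_R(L,z_3,y_3),\ \mathsf{sh}_R(L,z_4,y_4)\big).
$$

It returns $0$ if $z_1=z_2$ or $z_3=z_4$. Otherwise it returns the parity of the number of pairs $(i,j)\in\{1,2\}\times\{3,4\}$ with $y_i=y_j$. This is a finite ordered rewrite system: two rules for the repeated $z_i$ come first, followed by one rule for each partition of $\{y_1,\dots,y_4\}$, by increasing number of blocks.

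The *parity protocol* has identity parameter $k$ and roles

$$
\begin{aligned}
\mathcal I&=\mathsf{out}(c_I,n_I).\,\mathsf{in}(c_I,x).\,\mathsf{out}(c_I,\mathsf{sh}_I(x,n_I,k)).\,\mathsf{end}.0,\\
\mathcal R&=\mathsf{in}(c_R,y).\,\mathsf{out}(c_R,n_R).\,\mathsf{in}(c_R,x).\,\mathsf{out}(c_R,\mathsf{sh}_R(x,n_R,k)).\,\mathsf{end}.0 .
\end{aligned}
$$

Up to $\mathsf{end}$ and trivial conditionals, these roles fit the grammar of [8].

**Lemma 4.** Let $\mathcal G$ be a finite family of distinct sets, each consisting of two initiators and two responders, with each session in at most two sets. For every $\beta:\mathcal G\to\mathbb F_2$ there is a matching such that the number of its pairs contained in each $g\in\mathcal G$ is $\beta(g)$ modulo 2.

*Proof.* Any $m$ of the sets together contain at least $m$ initiators. By Hall's theorem we can choose distinct initiators $i_g\in g$, and likewise distinct responders $r_g\in g$. The pairs $p_g=\{i_g,r_g\}$ are disjoint. Draw an arc $g\to h$ when $h\ne g$ and $p_g\subseteq h$, and make the choices so that the number of arcs is minimal.

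If $g\to h$, then $h=p_g\cup p_h$. A cycle of length two would therefore give $g=h$. Suppose there is a cycle $g_1\to\dots\to g_l\to g_1$ of distinct sets with $l\ge3$, with indices taken modulo $l$. Give $g_{j+1}$ the responder previously chosen for $g_j$, for every $j$.

The initiator chosen for $g_{j+1}$ lies only in $g_{j+1}$ and $g_{j+2}$. Its new responder lies only in $g_j$ and $g_{j+1}$. Since $g_j\ne g_{j+2}$, no arc leaves $g_{j+1}$ any more. The pairs of sets outside the cycle are unchanged, which contradicts minimality.

The graph is thus acyclic. In a topological order, the matrix over $\mathbb F_2$ with entries $[p_g\subseteq h]$ is triangular with unit diagonal. So $\beta$ is a sum of its rows, and the corresponding pairs $p_g$ form the required matching. ∎

**Theorem 2.** For the parity protocol $\Pi$, with concurrent or sequential sessions, $\Pi^2$ is unlinkable and $\Pi^3$ is linkable.

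*Proof.* Let two initiators and two responders each receive the tuple of their four nonces. On their shares, $\mathsf{par}$ returns $1$ under a matching with one pair, and $0$ under $\bot$. So $\Pi$ is not blind, and $\Pi^3$ is linkable by Theorem 1.

Now let $e$ be an experiment for $\Pi^2$ that is not stuck under $P$. A *quartet* is a set of two initiator runs and two responder runs that have all output shares with the same first argument, this argument being a tuple of their four nonces. Each run lies in at most one quartet.

The runs of a quartet belong to four different sessions. Indeed, a session receives the inputs of its first run before the nonce of its second run occurs in the frame. Hence the sets of sessions underlying the quartets form a family $\mathcal G$ as in Lemma 4.

Let $\beta(g)$ be the parity of the number of initiator–responder pairs in $g$ that lie in a common block of $P$. Let $Q$ be the matching given by the lemma. We show that $V(e,Q)=V(e,P)$.

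Consider the messages built with $\mathsf{tup}$ from public constants, nonces, and the shares output under $P$. Define a map $H$ on them that fixes constants and nonces and commutes with $\mathsf{tup}$. It sends the share $\mathsf{sh}_A(u,n,k)$ of a run to $\mathsf{sh}_A(H(u),n,k')$, where $k'$ is the key of that run under $Q$. A share is determined by its nonce $n$, so $H$ is injective.

We claim that the frame under $Q$ is the image by $H$ of the frame under $P$, and that each recipe either fails in both frames or has values $u$ and $H(u)$. This follows by induction along $e$ and on recipes, with $\mathsf{par}$ as the only nontrivial case.

Whether $\mathsf{par}$ applies depends on head symbols and on equalities within the first two arguments of the shares. The map $H$ preserves and reflects both. If $\mathsf{par}$ applies and a nonce is repeated, both results are $0$. Otherwise its arguments come from a quartet, and the results agree by the choice of $Q$.

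The roles have no conditionals, so $e$ is not stuck under $Q$. Since $H$ is injective, the two frames are statically equivalent. This proves (U). ∎

## 6. Sequential composition

### 6.1. Revealing protocols

**Definition 3.** A protocol is *revealing* if some experiment $f$ with one initiator and one responder is not stuck under $\top$ and satisfies $V(f,\top)\ne V(f,\bot)$.

This holds whenever an honest run looks different from an attempted run between two different identities. A revealing protocol is not blind, so it is not strongly unlinkable.

**Proposition 1.** If $\Pi_i$ and $\Pi_j$ are revealing for some $i<j$, then $\Pi_1;\dots;\Pi_r$ is linkable, whether or not the components share identity parameters.

*Proof.* Complete both witnesses under $\top$; they remain witnesses. Take an initiator $x$ and responders $y,y'$, all with the same identity. The $i$-th runs of $x$ and $y$ play the first witness. The $j$-th runs of $x$ and $y'$ play the second. All other runs are idle, and $y$ is closed before $y'$ starts.

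This is schedulable, and it is not stuck by Lemma 2(b). By Lemma 2(a), a matching with the same view would pair $x$ with both $y$ and $y'$. ∎

This attack never has two open sessions of the same role. It therefore works without addresses, provided that the channels show the role of each action and the first action of each session.

### 6.2. Protocols without private symbols

In this subsection we make the following assumption.

> **(H)** The primitives are given by finitely many equations and ordered rewrite rules, and the roles use only public function symbols.

Keys and nonces are names, so they remain secret. What (H) excludes is a secret common to all identities. Call a public constant *spare* if it occurs in no equation, rule or role. Evaluation commutes with every permutation of the set of names and spare constants.

Consider a composition, possibly with $r=1$, whose components have pairwise disjoint identity parameters. A *keying* is a partition of runs in which each block lies within one component. Views are defined for keyings as for partitions. A partition $P$ of sessions has the same view as the keying $P^{(1)}\cup\dots\cup P^{(r)}$, where $P^{(i)}$ is the partition it induces on the $i$-th runs.

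The next lemma is a form of the standard fact that the attacker can play the role of independent processes [1].

**Lemma 5.** Assume (H). Let $X$ be a set of runs of $\Pi_i$ in $e$, let $P$ be a partition of $X$, and let $K$ be a keying of the other runs, with $V(e,K\cup P)$ not stuck. There is an experiment $e'$ for $\Pi_i$, obtained from the actions of $X$ by changing recipes, that is not stuck under $P$ and satisfies, for every partition $P'$ of $X$,

$$
V(e',P')=V(e',P)\ \Longrightarrow\ V(e,K\cup P')=V(e,K\cup P).
$$

*Proof.* The runs outside $X$ share no parameter with those in $X$. Let $\theta$ swap their parameters with spare constants $\bar c$ that occur neither in $e$ nor in the finitely many frames under consideration. Applying $\theta$ does not affect whether an execution of $e$ is stuck.

Moreover, $\phi\theta\sim\psi\theta$ implies $\phi\sim\psi$ for these frames. Indeed, by permuting spare constants, a test separating $\phi$ from $\psi$ can be made to avoid $\bar c$. It then separates $\phi\theta$ from $\psi\theta$. So we may assume that the outside runs use public constants as parameters.

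Follow the execution under $K\cup P$. Attach to each variable and each output handle of an outside run a recipe over the handles of $X$, as follows.

- For an input variable, take its recipe in $e$ and replace the outside handles by their recipes.
- For a variable bound by a conditional, or for an output, take the term in the role and replace its variables by their recipes. The result is a recipe by (H).

Let $e'$ consist of the actions of $X$, with outside handles replaced by their recipes. Each recipe evaluates to the value that it stands for. Hence $e'$ is executable under $P$, with some frame $\chi$.

Suppose that $e'$ produces $\chi'\sim\chi$ under $P'$. A conditional of an outside run succeeds exactly when the recipes of its terms evaluate, and this is the same in $\chi$ and $\chi'$. The same holds for the evaluation of input recipes.

By induction along $e$, the execution under $K\cup P'$ therefore exists. Its outside runs take the same branches as before, and their values are given by the same recipes evaluated in $\chi'$. The two full frames extend $\chi$ and $\chi'$ by the same recipes, so they are statically equivalent. ∎

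**Theorem 3.** Assume (H).

(a) $\Pi^2$ is unlinkable if and only if $\Pi$ is strongly unlinkable.

(b) Let $\Pi_1,\dots,\Pi_r$ have pairwise disjoint identity parameters. Then $\Pi_1;\dots;\Pi_r$ is unlinkable if and only if every $\Pi_i$ is unlinkable and at most one is not strongly unlinkable.

*Proof.* By Theorem 1 we may read "blind" for "strongly unlinkable".

*An unlinkable protocol that is not blind is revealing.* By Lemma 3(b) and (U), there are an experiment $e$ and a matching $Q$ such that $V(e,Q)$ is not stuck and differs from $V(e,\bot)$. Choose $Q$ with the fewest pairs. Apply Lemma 5 with $X$ a pair of $Q$. If $V(e',\bot)=V(e',\top)$, then splitting $X$ would leave $V(e,Q)$ unchanged, against minimality. So $e'$ is a witness for Definition 3.

With Lemma 2(c) and Proposition 1, this proves "only if" in (a) and (b). The converse in (a) follows from Theorem 1.

*The converse in (b).* Suppose that $\Pi_m$ is unlinkable and all other components are blind. Let $(e,P)$ satisfy the hypothesis of (U) for the composition. Each $P^{(i)}$ is schedulable for the actions of the $i$-th runs.

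Apply Lemma 5 to the set of $m$-th runs. By (U) for $\Pi_m$, we can replace $P^{(m)}$ by a matching of these runs without changing the view of $e$. Transfer this matching to sessions and add singletons. This gives a matching $Q$ of all sessions.

Now apply Lemma 5 to each other component $i$ in turn. Blindness gives

$$V(e',P^{(i)})=V(e',\bot)=V(e',Q^{(i)}),$$

so we can replace $P^{(i)}$ by $Q^{(i)}$ without changing the view of $e$. At the end we have $V(e,Q)=V(e,P)$. ∎

In particular, no finitely presented example for Theorem 2 can avoid private symbols.

## 7. Case studies

### 7.1. From frame opacity to strong unlinkability

We recall two notions from [8]. An *idealisation* assigns to each output position $\ell$ of a role a term $\mathrm{ideal}(\ell)$ over name variables and input variables. We idealise $\mathsf{end}$ as $\mathsf{ok}$.

The *idealised frame* of an execution gives an output of session $s$ at position $\ell$ the value of $\mathrm{ideal}(\ell)$. Name variables stand for fresh names specific to $s$. Input variables stand for the earlier input recipes of $s$, evaluated in the idealised frame. *Frame opacity* requires that, in every execution of $\mathcal M_\Pi$, this frame is defined and statically equivalent to the real one.

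A conditional is *safe* if its terms are built with public symbols from earlier inputs and outputs of its role.

**Theorem 4.** Suppose that $\Pi$ satisfies frame opacity, and that the two branches of each unsafe conditional are either both $\mathsf{end}.0$, or

$$\ell:\mathsf{out}(c,u).\mathsf{end}.0\quad\text{and}\quad\ell':\mathsf{out}(c,u').\mathsf{end}.0\qquad\text{with }\mathrm{ideal}(\ell)=\mathrm{ideal}(\ell').$$

Then $\Pi$ is strongly unlinkable.

*Proof.* Let $P$ be schedulable for $e$, with $V(e,P)$ not stuck. We show by induction along $e$ that the execution under $\bot$ exists and has an equivalent frame. We also show that each action occurs at the same position of its role in both executions, up to exchanging the branches of an unsafe conditional.

A safe conditional succeeds exactly when certain recipes evaluate, and these recipes are the same on both sides. By the induction hypothesis it takes the same branch. The branches of an unsafe conditional offer the same kinds of actions. Input recipes evaluate on both sides by static equivalence. So the next action is possible under $\bot$, at a corresponding position.

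Corresponding outputs have the same idealisation, and the input recipes are the same. The two idealised frames therefore agree up to renaming of names. Both executions belong to $\mathcal M_\Pi$, so frame opacity makes their real frames equivalent. We conclude by Lemma 3(b) and Theorem 1. ∎

Disguising the error message is a known countermeasure for BAC [9, 11]. For countermeasures of the above shape, Theorem 4 replaces the construction of a bisimulation by a check of frame opacity, which is mechanised in [8].

### 7.2. Summary

The table gives the number of runs per session that each protocol tolerates. The first three rows use the verification results reported in [8].

| Protocol | Runs tolerated | Strongly unlinkable | Reason |
|---|---|---|---|
| Feldhofer; BAC (U.K. version) | 1 | no | Proposition 1 |
| Hash-Lock, with no reaction after the reader's check | any number | yes | Theorem 4 |
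| ABCDH; DAA sign with a single issuer | any number | yes | Corollary 1 |
| Parity protocol | 2 | no | Theorem 2 |

In the first row, the honest run is a witness for Definition 3. Under $\bot$, the Feldhofer initiator does not send its last message, and the passport sends a public error constant. Proposition 1 also shows that BAC followed by Feldhofer is linkable, even with independent keys.

## 8. Limitations of our approach

**Observable sessions.** We do not claim Theorem 1 for the semantics without addresses. There, a second run cannot be told from a new session. Every trace of $\mathcal M_{\Pi^r}$ is a trace of $\mathcal M_\Pi$, and every trace of $\mathcal S_\Pi$ is a trace of $\mathcal S_{\Pi^r}$, so repetition trivially preserves unlinkability.

**Class of protocols.** Lemma 2 uses the absence of mutable state, and the constant three uses the fact that a session has at most one partner. Our compositions pass no data from one run to the next, and they continue after a failed run. They therefore do not cover BAC followed by passive and active authentication, shown unlinkable in [8], whose later phases use the session keys of the first.

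## 9. Conclusion

For stateless two-party protocols with observable sessions, choosing between trace equivalence and bisimilarity amounts to deciding how many runs a session may contain. The first protects one run. The second protects any number, and is already forced by three. We leave open the optimal number of runs for protocols with more than two roles, and whether any finite number suffices in the presence of state.

## Appendix A. Proof of Theorem 1

The implications (2)⇒(1) and (3)⇒(4) are immediate. We prove (5)⇒(3), (5)⇒(2), (4)⇒(5) and (1)⇒(5).

### A.1. Consequences of blindness

**(5)⇒(3).** Relate a configuration reached from $\mathcal M_\Pi$ with history $(e,P)$ to every configuration reached from $\mathcal S_\Pi$ with a history $(e,Q)$. Their frames are equivalent, since $V(e,P)=V(e,\bot)=V(e,Q)$. A silent step is answered by no step.

Suppose that one side performs a visible action $\alpha$. By blindness, $e\alpha$ is not stuck under any schedulable partition. The other side keeps its partition, adding a singleton block if $\alpha$ starts a session. The result is schedulable, and on the side of $\mathcal S_\Pi$ it is a matching. By Lemma 1 that side can perform $\alpha$. The relation is therefore a bisimulation.

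**(5)⇒(2).** Given an experiment $e$ for $\Pi^r$, let $e^\flat$ be the experiment for $\Pi$ in which every run has its own address. Given a partition $P$ of sessions, let $P^\flat$ group the runs whose sessions lie in the same block. Then $V(e,P)=V(e^\flat,P^\flat)$.

The runs of a session do not overlap, so $P^\flat$ is schedulable when $P$ is. In particular $\bot^\flat$ is schedulable. For schedulable $P$, blindness gives

$$V(e,P)=V(e^\flat,P^\flat)=V(e^\flat,\bot)=V(e^\flat,\bot^\flat)=V(e,\bot).$$

So (U) holds with $Q=\bot$.

### A.2. Simulation implies blindness

**(4)⇒(5).** Let $P$ be schedulable for $e$, with $V(e,P)$ not stuck. We play a copy of $e$ in $\mathcal M_\Pi$, with some additional sessions, and let the simulation answer in $\mathcal S_\Pi$. Each session that we start is either *kept* or *discarded*. We maintain three invariants.

- The actions of the kept sessions form a part, which is a prefix of $e$ up to renaming of addresses and handles.
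- The kept sessions are partitioned according to $P$ in $\mathcal M_\Pi$, and according to $\bot$ in $\mathcal S_\Pi$.
- Each discarded session is closed, and its partner in $\mathcal S_\Pi$ is a kept session.

Let $\alpha$ be the next action of $e$, performed by a session $s$. If $s$ already has a kept copy, play $\alpha$ with that copy.

Otherwise, play $\alpha$ with a new session. Give it the identity of the kept sessions from the block of $s$, or a fresh identity if there are none. Lemma 1 allows this, because $P$ is schedulable and discarded sessions are closed.

If, in the answer of $\mathcal S_\Pi$, the new session shares its identity with no earlier session, keep it. Otherwise its partner is a kept session, since discarded sessions already have partners. Complete the new session, discard it, and try $\alpha$ again with another new session.

Each kept session can acquire a partner only once. There are thus finitely many retries, and the construction reaches the end of $e$. The two frames are equivalent. Applying Lemma 2(a) to the kept part gives $V(e,P)=V(e,\bot)$. By Lemma 3(b), $\Pi$ is blind.

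### A.3. Three runs imply blindness

**(1)⇒(5).** Suppose that $\Pi^r$ is unlinkable for some $r\ge3$, and that $\Pi$ is not blind. By Lemma 2(c), $\Pi$ is unlinkable. By Lemma 3(b) and (U), there are an experiment $e$, with set of sessions $A$, and a matching $Q$ such that $V(e,Q)\ne V(e,\bot)$.

*Isolating one pair.* Split the pairs of $Q$ one at a time. Some split changes the view. We thus obtain matchings $Q_1$ and $Q_0$ of $A$ with $V(e,Q_0)\ne V(e,Q_1)$, where $Q_0$ results from $Q_1$ by splitting one pair $\{a,b\}$.

Take $e_0,e_1$ from Lemma 3(a). Extend $e_i$ under $Q_i$ until every session of $A$ is closed, and put $v_i=V(e_i,Q_i)$. Neither view is stuck. Since these views determine those of the prefixes,

$$
\text{no partition }P\text{ of }A\text{ satisfies both }V(e_0,P)=v_0\text{ and }V(e_1,P)=v_1. \tag{$*$}
$$

*The attack.* Take two sessions $x_0,x_1$ of the same role as $a$, and three disjoint copies $C_1,C_2,C_3$ of $A\setminus\{a\}$. Let $b_j\in C_j$ be the copy of $b$. Let $e_{i,j}$ be the copy of $e_i$, with new handles, in which $x_i$ replaces $a$ and $C_j$ replaces $A\setminus\{a\}$. Let $z_j$ consist of $r-2$ idle runs of each session of $C_j$. Consider the following experiment for $\Pi^r$:

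$$
e^*=e_{0,1}\,e_{1,1}\,z_1\;\;e_{0,2}\,e_{1,2}\,z_2\;\;e_{0,3}\,e_{1,3}\,z_3 .
$$

Here $e_{i,j}$ is a part of $e^*$. It uses run $j$ of $x_i$ and run $i+1$ of each session of $C_j$.

Let $P^*$ have the blocks $\{x_0\}$ and $\{x_1,b_1,b_2,b_3\}$ and, within each $C_j$, the copies of the blocks of $Q_1$ other than $\{a,b\}$. It induces $Q_i$ on the sessions of $e_{i,j}$, so $V(e^*,P^*)$ is not stuck by Lemma 2(b).

The only distinct sessions with the same role and the same identity are $b_1,b_2,b_3$. Each of them is closed before the next starts, so $P^*$ is schedulable.

*Counting partners.* By (U), some matching $Q^*$ satisfies $V(e^*,Q^*)=V(e^*,P^*)$. Fix $j$. For $i=0,1$, read the restriction of $Q^*$ to $C_j\cup\{x_i\}$ as a partition of $A$. By Lemma 2(a), this partition gives $e_i$ the view $v_i$.

The two partitions agree on $A\setminus\{a\}$. If neither $x_0$ nor $x_1$ had a partner in $C_j$, then $\{a\}$ would be a block of both. They would then be equal, contradicting $(*)$.

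Hence each of the three disjoint sets $C_1,C_2,C_3$ contains a partner of $x_0$ or of $x_1$. But these two sessions have at most two partners in total. This contradiction shows that $\Pi$ is blind, and completes the proof of Theorem 1. ∎
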